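# Runtime Analysis of a Co-Evolutionary Algorithm via the Duality Gap: A Short Proof Without Negative Drift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Co-evolutionary algorithms tend to cycle around the solutions of a game, which makes their progress hard to measure. Hevia Fajardo, Lehre and Lin (FOGA 2023) proved that Randomised Local Search with Pairwise Dominance (RLS-PD) reaches a Nash equilibrium of the Bilinear\* problem in $O(n^{1.5})$ expected iterations, provided that the equilibrium lies close to the centre of the search space. Their proof joins two potential functions and uses variance to cross a region of negative drift.

We give a short, self-contained proof with a single potential function, the duality gap of the bilinear part of the payoff. Until an equilibrium is reached, each iteration multiplies its expectation by exactly $1-1/(2n)$. This identity yields an expected runtime of $O(n\log n)$ wherever the equilibrium lies. It also shows that this order is tight for worst-case initial search points.

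**Keywords:** Runtime analysis, competitive coevolution, duality gap, multiplicative drift

## 1 INTRODUCTION

In maximin optimisation, the quality of a solution depends on the reply of an adversary. Competitive co-evolutionary algorithms (CoEAs) approach such problems by evolving solutions and adversaries together. A step that benefits one player can move the pair away from an equilibrium, so a central question in their runtime analysis is how to measure progress.

Lehre [8] introduced the pseudo-Boolean Bilinear problem as a benchmark for such analyses, and proved that a population-based CoEA can approximate its equilibria on certain instances in expected polynomial time. Hevia Fajardo and Lehre [5] studied the role of fitness aggregation on a related problem.

Hevia Fajardo, Lehre and Lin [6] analysed the single-pair algorithm RLS-PD on a variant called Bilinear\*, whose equilibria are determined by two parameters $\alpha,\beta\in(0,1)$. Their main theorem [6, Theorem 3.1] bounds the expected runtime from any initial pair by $O(n^{1.5})$, assuming that

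$$|\alpha-\tfrac12|\le \frac{A}{\sqrt n},\qquad |\beta-\tfrac12|\le \frac{B}{\sqrt n},\qquad 3(A+B)^2\le \tfrac12-\delta' \tag{1}$$

for constants $A,B,\delta'>0$. The proof tracks the Manhattan distance to the equilibria, whose drift can be negative near the target. It therefore needs separate drift estimates for the near and far regions, a variance drift transformation, and a lemma for joining potential functions, before additive drift applies. For $\alpha=\beta=1/2$ the negative drift is absent, and the authors obtain $O(n\log n)$ [6, Corollary 3.4].

The only other treatment of this theorem that we know is by Lehre and Lin [9, Theorem 8]. They keep assumption (1) and the variance approach, and add an exponential tail bound. Based on experiments, they also ask whether their results extend to arbitrary $\alpha$ and $\beta$ [9, Section 7.1].

### 1.1 Our Contributions

We show that the negative drift disappears when the Manhattan distance is replaced by the *duality gap*, the total amount that the two players could gain by switching unilaterally to best responses. Our proof consists of a description of the accepted bit flips (Lemma 2.2), one exact drift computation (Lemma 3.2), and Markov's inequality. It uses no result of [6] and no drift theorem.

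The argument does not need assumption (1), and it gives $O(n\log n)$ in place of $O(n^{1.5})$. For the time to reach an equilibrium, this answers the question of Lehre and Lin for all $\alpha,\beta\in(0,1)$. Section 3.1, which the main proof does not depend on, gives a matching lower bound.

Two ideas are taken from earlier work. First, the duality gap is the classical Lyapunov function for continuous-time fictitious play and best-response dynamics in zero-sum games, and it decays exponentially under the latter; see Harris [4] and Hofbauer and Sorin [7]. These dynamics go back to Brown [1]. Second, the step from a geometrically decaying expectation to a hitting time is the multiplicative drift argument of Doerr, Johannsen and Winzen [3], in the form given by Doerr and Goldberg [2]. Our contribution is the observation that RLS-PD takes a best-response step in expectation, and that the decay of the gap carries over with no discretisation error.

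## 2 PRELIMINARIES

A predator $x\in\{0,1\}^n$ aims to maximise a payoff $g(x,y)$, and a prey $y\in\{0,1\}^n$ aims to minimise it. Pairs are compared as follows.

**Definition 2.1 ([8]).** We write $(x',y')\succeq_g(x,y)$ if $g(x',y)\ge g(x',y')\ge g(x,y')$.

**Algorithm 1** RLS-PD [6], started from an arbitrary pair $(x_0,y_0)$.

> For $t=0,1,2,\dots$:
>
> 1. Obtain $(x',y')$ from $(x_t,y_t)$ by flipping one of its $2n$ bits, chosen uniformly at random.
> 2. If $(x',y')\succeq_g(x_t,y_t)$, set $(x_{t+1},y_{t+1}):=(x',y')$. Otherwise set $(x_{t+1},y_{t+1}):=(x_t,y_t)$.

Only one of the two strings changes in an iteration, so one inequality in Definition 2.1 holds trivially. Thus a flip in $x$ is accepted if and only if it does not decrease $g$, and a flip in $y$ is accepted if and only if it does not increase $g$.

### 2.1 The Bilinear Problem

Let $|z|_1$ be the number of 1-bits of $z$. For $\alpha,\beta\in(0,1)$, the function $\mathrm{Bilinear}^*_{\alpha,\beta}$ of [6] is

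$$g(x,y)=|x|_1|y|_1-\beta n|y|_1-\alpha n|x|_1+\varphi(|y|_1-\alpha n)-\varphi(|x|_1-\beta n),$$

where $\varphi(z):=\max\{z^2,1\}/n^3$. The target is the set of equilibria

$$\mathrm{OPT}:=\{(x,y)\mid |x|_1=\beta n \text{ and } |y|_1=\alpha n\}.$$

As is implicit in [6], we take $\alpha n$ and $\beta n$ to be integers, since otherwise OPT is empty. In particular, $n\ge2$.

We call $(u,v):=(|x|_1-\beta n,\ |y|_1-\alpha n)\in\mathbb Z^2$ the *position* of $(x,y)$. Then OPT consists of the pairs at position $(0,0)$, and

$$g(x,y)=uv+\varphi(v)-\varphi(u)-\alpha\beta n^2,\qquad 0<\varphi(u),\varphi(v)<1. \tag{2}$$

The following lemma says that each player moves in only one direction. Part (a) is a compact form of [6, Lemma 2.3], which we prove again here.

**Lemma 2.2.** *Let the current position of RLS-PD be $(u,v)\ne(0,0)$, and define $r,s\in\{-1,1\}$ by*

$$r:=\begin{cases}\operatorname{sgn}v& v\neq0,\\ -\operatorname{sgn}u& v=0,\end{cases}\qquad\qquad s:=\begin{cases}-\operatorname{sgn}u& u\neq0,\\ -\operatorname{sgn}v& u=0.\end{cases}$$

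*(a) A flip in $x$ is accepted if and only if it changes $u$ by $r$. A flip in $y$ is accepted if and only if it changes $v$ by $s$.*

*(b) Every $(u',v')\in\{(u,v),\,(u+r,v),\,(u,v+s)\}$ satisfies $rv'\ge0\ge su'$.*

*Proof.* (a) By (2), changing $u$ by $d\in\{-1,1\}$ changes $g$ by $dv+\varphi(u)-\varphi(u+d)$. If $v\neq0$, this has the sign of the non-zero integer $dv$. If $v=0$, then $u\ne0$, and it is non-negative exactly when $d=-\operatorname{sgn}u$.

Likewise, changing $v$ by $d$ changes $g$ by $du+\varphi(v+d)-\varphi(v)$. If $u\neq0$, this has the sign of $du$. If $u=0$, it is non-positive exactly when $d=-\operatorname{sgn}v$.

(b) If $v\neq0$, then $rv'\ge |v|-1\ge0$. If $v=0$, then $s=r$, so $rv'\in\{0,1\}$. Similarly, if $u\ne0$, then $su'\le-|u|+1\le0$. If $u=0$, then $r=-s$, so $su'\in\{0,-1\}$. □

### 2.2 The Duality Gap

Let $U:=\{-\beta n,(1-\beta)n\}$ and $V:=\{-\alpha n,(1-\alpha)n\}$. These are the extreme values of $u$ and $v$, attained by the strings $0^n$ and $1^n$.

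**Definition 2.3.** The duality gap of the payoff $uv$ at position $(u,v)$ is

$$G(u,v):=\max_{a\in U}av-\min_{b\in V}bu .$$

Each of $U$ and $V$ contains one positive and one negative integer. Hence $\max_{a\in U}av$ and $-\min_{b\in V}bu$ are integers in $[0,n^2]$, and they vanish exactly when $v=0$ and $u=0$, respectively. Therefore

$$G(u,v)\in\{0,1,\dots,2n^2\},\qquad G(u,v)=0\iff(u,v)=(0,0). \tag{3}$$

## 3 RLS-PD SOLVES BILINEAR\* IN $O(n\log n)$ TIME

We now state the main result. It covers all $\alpha,\beta$ satisfying (1), and $n\log n=O(n^{1.5})$, so it contains Theorem 3.1 of [6].

**Theorem 3.1.** *Let $\alpha,\beta\in(0,1)$ with $\alpha n,\beta n\in\mathbb N$. Run RLS-PD on $\mathrm{Bilinear}^*_{\alpha,\beta}$ from any initial pair, and let $T:=\inf\{t\mid(x_t,y_t)\in\mathrm{OPT}\}$. Then $\Pr(T>t)\le2n^2e^{-t/(2n)}$ for every integer $t\ge0$, and*

$$\mathrm E(T)\le\lceil 2n\ln(2n^2)\rceil+2n=O(n\log n).$$

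The idea is that each player has a best response equal to $0^n$ or $1^n$, and RLS-PD accepts precisely the flips that make a bit agree with this response. Each player therefore covers, in expectation, a $1/(2n)$ fraction of the way to it. The same two responses remain best after the step, so $G$ agrees with a single linear function on all possible outcomes. That linear function vanishes at the pair of best responses, so $G$ loses a $1/(2n)$ fraction of its value in expectation.

**Lemma 3.2.** *Let the current pair of RLS-PD have position $(u,v)\neq(0,0)$, and let $(u',v')$ be the position after one iteration. Then*

$$\mathrm E\big(G(u',v')\big)=\Big(1-\frac1{2n}\Big)\,G(u,v).$$

*Proof.* Take $r,s$ from Lemma 2.2. Let $a$ be the element of $U$ with sign $r$, and $b$ the element of $V$ with sign $s$. By Lemma 2.2(a), the next position is one of the three points listed in part (b). By part (b), $a$ and $b$ attain the maximum and the minimum in Definition 2.3 at each of these points. Thus, for every outcome,

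$$G(u,v)=av-bu\qquad\text{and}\qquad G(u',v')=av'-bu'. \tag{4}$$

The number of bits of $x$ whose flip changes $u$ by $r$ is $n-|x|_1=a-u$ if $r=1$, and $|x|_1=u-a$ if $r=-1$. Each bit is chosen with probability $1/(2n)$. Together with the same count for $y$, this gives

$$\mathrm E(u'-u)=\frac{a-u}{2n},\qquad \mathrm E(v'-v)=\frac{b-v}{2n}.$$

Substituting into (4), we obtain

$$\mathrm E\big(G(u',v')\big)-G(u,v)=\frac{a(b-v)-b(a-u)}{2n}=-\frac{av-bu}{2n}=-\frac{G(u,v)}{2n}.\qquad\square$$

*Proof of Theorem 3.1.* Let $X_t$ be the value of $G$ at time $\min\{t,T\}$, and let $\rho:=1-1/(2n)$. Write $\mathrm E_t$ for expectation conditional on the run up to time $t$. Then

$$\mathrm E_t(X_{t+1})=\rho X_t . \tag{5}$$

Indeed, for $t<T$ this is Lemma 3.2, and for $t\ge T$ both sides are zero. By (3) and Markov's inequality,

$$\Pr(T>t)=\Pr(X_t\ge1)\le \mathrm E(X_t)=\rho^tX_0\le2n^2\rho^t\le 2n^2e^{-t/(2n)}.$$

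For $t_0:=\lceil2n\ln(2n^2)\rceil$ we have $2n^2\rho^{t_0}\le1$, and so

$$\mathrm E(T)=\sum_{t\ge0}\Pr(T>t)\le t_0+\sum_{k\ge0}\rho^k=t_0+2n.\qquad\square$$

To compare with the potential of [6], write $z^+:=\max\{z,0\}$ and $z^-:=\max\{-z,0\}$. Then

$$G(u,v)/n=\alpha u^++(1-\alpha)u^-+(1-\beta)v^++\beta v^-.$$

The gap is thus a Manhattan distance with a separate weight for each of the four directions. The weights coincide exactly when $\alpha=\beta=1/2$, which is the case where [6] already obtained $O(n\log n)$.

### 3.1 Lower Bounds

An $\Omega(n)$ lower bound for equilibria near the centre is given in [6, Theorem 3.6]. Because (5) is an equality, it also shows that Theorem 3.1 has the right order for every choice of parameters.

**Theorem 3.3.** *In the setting of Theorem 3.1, for at least one of the initial pairs $(0^n,0^n)$ and $(1^n,1^n)$,*

$$\Pr\big(T\le\tfrac12(n-1)\ln n\big)\le 8/\sqrt n .$$

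*In particular, the maximum of $\mathrm E(T)$ over all initial pairs is $\Theta(n\log n)$.*

*Proof.* The two pairs have gaps $\beta n^2$ and $(1-\beta)n^2$, respectively, so we may start with $X_0\ge n^2/2$. By (4), $|X_{t+1}-X_t|\le n$. The law of total variance and (5) then give

$$\operatorname{Var}(X_{t+1})\le n^2+\rho^2\operatorname{Var}(X_t).$$

Since $\operatorname{Var}(X_0)=0$, it follows that $\operatorname{Var}(X_t)\le n^2/(1-\rho^2)\le2n^3$ for all $t$. By Chebyshev's inequality and $\rho^2\ge1-1/n\ge e^{-1/(n-1)}$,

$$\Pr(T\le t)=\Pr(X_t=0)\le\frac{2n^3}{(\rho^{t}X_0)^2}\le\frac8n\,e^{t/(n-1)}.$$

Taking $t=\lfloor\frac12(n-1)\ln n\rfloor$ proves the first claim. The second follows from it and Theorem 3.1. □

## 4 CONCLUSION

Outside OPT, the duality gap of RLS-PD on Bilinear\* has exact multiplicative drift. This one identity replaces the variance transformation and the joining of potentials in [6]. It also removes the restriction on $\alpha$ and $\beta$, and determines the worst-case expected runtime as $\Theta(n\log n)$.

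The result is consistent with the forgetting behaviour shown in [6]. At position $(0,0)$, where Lemma 3.2 does not apply, every flip is accepted and the gap becomes positive again.

Our proof uses single-bit mutation to keep both best responses valid throughout a step. It would be interesting to know whether the duality gap is also a good potential under bitwise mutation, where a step can jump across an axis, and for population-based CoEAs.
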